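# Multifold Full Cross-validation for Assessing and Selecting Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Full cross-validation replaces an observation by its fitted value instead of deleting it. We ask what happens when whole groups are replaced, possibly repeatedly, in linear regression with fixed design and independent errors of equal variance. For normal errors, among others, one replacement step estimates the prediction error with smaller absolute bias and smaller variance than deletion. This holds for every regression function and every design and balanced splitting scheme for which deletion is defined. For model selection with a fixed number of equal random folds, the order is reversed in the worst case. Under moment, summability and small-leverage conditions we determine the exact worst-case limits of the loss ratio, and show that two replacement steps on two random folds, of proportions close to 40:60, are asymptotically optimal.

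*AMS subject classifications:* Primary 62J05; secondary 62F40.

*Key words:* Full cross-validation, multifold cross-validation, imputation, prediction error, model selection, asymptotic optimality.

## 1 Introduction

Cross-validation (CV; Stone, 1974) requires that a model can still be fitted after part of the data has been removed. Full cross-validation (FCV), due to Bunke et al. (1995) and Droge (1996), avoids this requirement by keeping the design point and overwriting its response with the fitted value.

Droge (1999) proved that FCV selects linear models in an asymptotically optimal way when the leverages tend to zero. He also reports from Droge (1996) that FCV estimates the mean squared error of prediction (MSEP) with smaller absolute bias than CV and, for normal errors, with smaller variance in a minimax sense. He adds that the ranking may be different for model selection.

These results concern one observation at a time, whereas CV is usually applied to groups. We therefore ask what is gained or lost by replacing a group rather than deleting it. Since repeated replacement converges to deletion, we allow any fixed number of replacement steps.

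For estimating the MSEP there is a uniform gain. Under normal errors, and whenever CV is defined, one step gives a smaller variance for each regression function, so that no minimax qualification is needed. Any finite number of steps gives a smaller mean squared error. In the leave-one-out case, FCV is moreover the only continuous leverage weighting of the squared residuals, up to terms of third order, that is never worse than CV in either bias or variance.

For selection there can be a loss. With $V$ equal random folds and sufficiently small leverages, the worst-case limit of the ratio of the selected loss to the smallest loss is $1/(1-V^{-1})$ for CV, but $1/(1-V^{-1}-V^{-2})$ for FCV. A second replacement step can remove this loss entirely. With two random folds of suitable unequal sizes it gives asymptotic optimality under the conditions of Droge (1999), although under these conditions two-fold CV need not even be defined.

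Section 2 introduces the criteria. Section 3 compares them as estimates, and Section 4 as selection procedures. Earlier work is discussed in Section 5, and the theorems are proved in the Appendix.

## 2 Multifold Cross-validation and Full Cross-validation

Let

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with nonrandom $x_i$ and independent errors of mean zero and variance $\sigma^2>0$. In vector form, $y=\mu+\varepsilon$. A model $m$ is a linear subspace of $\mathbb R^n$ of dimension $|m|\ge1$, with orthogonal projection $P=P(m)=((p_{ij}))$. We write $Q=I-P$, $e=Qy$ and $b=Q\mu$. The loss and risk of the least squares fit are

$$L_n(m)=\frac1n\|\mu-Py\|^2,\qquad R_n(m)=EL_n(m)=\frac1n\left(\|b\|^2+\sigma^2|m|\right),$$

and $MSEP(m)=\sigma^2+R_n(m)$.

A *balanced splitting scheme* is a family of nonempty test sets $S\subseteq\{1,\dots,n\}$ with weights $\omega_S>0$ such that

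$$\sum_{S\ni i}\omega_S=1,\qquad i=1,\dots,n. \tag{2}$$

Examples are a partition into $V$ folds of arbitrary sizes, with $\omega_S=1$, and the family of all sets of size $d$, with $\omega_S=1/\binom{n-1}{d-1}$. Put $\delta_S=|S|/n$, so that $\sum_S\omega_S\delta_S=1$. Let $z_S$ denote the restriction of a vector $z$ to $S$, and let $H_S=((p_{ij}))_{i,j\in S}$. The eigenvalues of $H_S$ lie in $[0,1]$.

For a test set $S$, start from the fit $Py$. A *replacement step* overwrites the responses in $S$ by their current fitted values and fits the model again. Let $r_S^{(k)}$ be the original $y_S$ minus the fit on $S$ after $k$ steps. Then $r_S^{(0)}=e_S$ and $r_S^{(k+1)}=e_S+H_Sr_S^{(k)}$. We define

$$FCV_k(m)=\frac1n\sum_S\omega_S\|r_S^{(k)}\|^2=\frac1n\sum_S\omega_S\|\varphi_k(H_S)e_S\|^2,\qquad \varphi_k(x)=1+x+\dots+x^k. \tag{3}$$

This criterion is always defined. For $k=1$ and singletons $S$ it is the original FCV.

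The prediction of $y_S$ from the other observations is unique exactly when $1$ is not an eigenvalue of $H_S$. If this holds for all test sets, we say that CV is *defined*. The usual deletion formula then gives

$$CV(m)=\frac1n\sum_S\omega_S\|\varphi_\infty(H_S)e_S\|^2,\qquad \varphi_\infty(x)=\frac1{1-x}. \tag{4}$$

## 3 Estimation of the Prediction Error

In this section $n$, the model and the scheme are fixed. We shall use the following condition, which normal errors satisfy:

(E) $\quad E\varepsilon_i^3=0$ and $3\sigma^4\le E\varepsilon_i^4<\infty$ for all $i$.

**Theorem 1.** *Consider any model and balanced splitting scheme for which CV is defined. For every $\mu$ and every integer $k\ge1$:*

*(i) $|E\,FCV_k-MSEP|<E\,CV-MSEP$.*

*(ii) Under (E), $\operatorname{Var}FCV_1<\operatorname{Var}CV$.*

*(iii) Under (E), $E(FCV_k-MSEP)^2<E(CV-MSEP)^2$.*

The restriction to one step in (ii) is essential. In the leave-one-out case, the criteria (3) have the form

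$$C_w=\frac1n\sum_{i=1}^n w(p_{ii})e_i^2,$$

with $w(h)=(1+h)^2$ for FCV. A small bias requires $w$ to be large enough, and a small variance requires it to be small enough. The two requirements meet at FCV.

**Theorem 2.** *Let $w$ be continuous on $[0,1]$ and let the errors be normal. Suppose that neither the absolute bias nor the variance of $C_w$ exceeds that of leave-one-out CV, for any $n$, any $\mu$ and any model with $\max_ip_{ii}<1$. Then*

$$w(h)=(1+h)^2+O(h^3)\quad\text{as }h\to0.$$

For $k\ge2$ we have $\varphi_k(h)^2=1+2h+3h^2+O(h^3)$. Together with Theorem 1(i), Theorem 2 therefore shows that $FCV_k$ has a larger variance than CV for some design and some $\mu$.

**Remarks on the assumptions.** Theorem 1 requires neither a correct model nor small leverages. The condition on the third moments cannot be omitted from (ii) or (iii), as an example in the Appendix shows. We do not know whether the lower bound on the fourth moments is needed.

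## 4 Asymptotic Optimality

Let $M_n$ be a finite class of models. The design, $\mu$, $M_n$ and the scheme may depend on $n$, while $\sigma^2$ and $k$ are fixed. Observations are now allocated to the test sets at random. That is, each $S$ is replaced by $\{i:\pi(i)\in S\}$, where $\pi$ is a uniformly distributed permutation, independent of $y$ and common to all models.

Let $\tilde m$ minimize $FCV_k$ over $M_n$, and put

$$W_n=\frac{L_n(\tilde m)}{\min_{m\in M_n}L_n(m)}.$$

Following Shibata (1981) and Li (1987), we call $\tilde m$ *asymptotically optimal* if $W_n\to1$ in probability. Our conditions are those of Droge (1999). For some natural number $q$,

(C1) $\quad E\varepsilon_i^{4q}$ is bounded uniformly in $i$ and $n$,

(C2) $\quad \sum_{m\in M_n}[nR_n(m)]^{-q}\to0$,

(C3) $\quad c_n:=\max_{m\in M_n}\max_ip_{ii}(m)\to0$.

The scheme and the number of steps enter the result only through

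$$\beta_n=\sum_S\omega_S\gamma_k(\delta_S),\qquad \gamma_k(x)=(1-x)\varphi_k(x)^2-1. \tag{5}$$

In particular,

$$\gamma_1(x)=x-x^2-x^3,\qquad \gamma_2(x)=x+x^2-x^3-x^4-x^5,\qquad \gamma_\infty(x)=\frac{x}{1-x}. \tag{6}$$

Define $\rho(\beta)=\max(\beta,1/\beta)$ for $\beta>0$, and $\rho(\beta)=\infty$ for $\beta\le0$.

**Theorem 3.** *Let $k\ge1$ be fixed, and consider randomly allocated balanced schemes with $\beta_n\to\beta$.*

*(i) If $\beta>0$ and (C1)–(C3) hold, then $P\{W_n>\rho(\beta)+\eta\}\to0$ for every $\eta>0$.*

*(ii) If $1\le\rho'<\rho(\beta)$, there is a sequence of problems with normal errors and two nested models, satisfying (C1)–(C3), for which $P\{W_n>\rho'\}\to1$.*

*(iii) Suppose that the scheme is a partition into a fixed number of folds whose proportions have limits in $(0,1)$. Then (i) and (ii) also hold for CV, with $k=\infty$ in (5), if (C3) is supplemented by $c_n\log\sum_{m\in M_n}|m|\to0$. In this case CV is defined for all models with probability tending to one.*

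Thus $\rho(\beta)$ is the exact *worst-case ratio*, and asymptotic optimality holds for all problems satisfying the conditions if and only if $\beta=1$.

**Corollary.** *Assume (C1)–(C3) and random allocation.*

*(a) If $\max_S\delta_S\to0$, the minimizer of $FCV_k$ is asymptotically optimal for each fixed $k\ge1$.*

*(b) If all test sets have size $d$ and $d/n\to\delta$, the worst-case ratio of $FCV_1$ is $1/(1-\delta-\delta^2)$ for $\delta<(\sqrt5-1)/2$, and infinite otherwise.*

*(c) The minimizer of $FCV_2$ is asymptotically optimal for two folds with limiting proportions $\delta^*$ and $1-\delta^*$, where*

$$\delta^*(1-\delta^*)=\frac{5-\sqrt{11}}7,\qquad \delta^*=0.4024\ldots$$

Part (a) follows from $\gamma_k(x)/x\to1$ as $x\to0$, and (b) from (6). For (c), put $s=\delta(1-\delta)$. Then

$$\gamma_2(\delta)+\gamma_2(1-\delta)=-1+10s-7s^2,$$

which equals one at $s=(5-\sqrt{11})/7$.

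Since $\gamma_1(x)<x<\gamma_\infty(x)$ on $(0,1)$, no fixed choice of fold proportions gives $\beta=1$ for $FCV_1$ or for CV. Some worst-case ratios are shown below.

| Folds | CV | $FCV_1$ | $FCV_2$ |
|---|---|---|---|
| ten, equal | 1.111 | 1.124 | 1.089 |
| five, equal | 1.250 | 1.316 | 1.150 |
| two, equal | 2 | 4 | 1.0625 |
| two, 40:60 | 2.167 | 5 | 1.003 |

The procedure in (c) needs four refits per model, all with the original design matrix.

**Remarks on the assumptions.** Conditions (C1)–(C3) do not suffice for CV. Consider step functions on cells of $\ell=\lfloor\log\log n\rfloor$ observations, the remainder being added to the last cell. This model satisfies (C2) and (C3). For large $n$, a random fold of limiting proportion $\delta>0$ contains a given cell of size $\ell$ with probability at least $(\delta/2)^\ell$. These events are pairwise negatively correlated, and their expected number tends to infinity. By Chebyshev's inequality, CV is undefined with probability tending to one.

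The number of steps is fixed throughout, and this rules out consistent identification of a true model of fixed dimension. Let the errors be normal and $\mu\in m_0\subsetneq m_1$. We show in the Appendix that, for every $n$ and every balanced scheme,

$$P\{FCV_k(m_1)<FCV_k(m_0)\}\ge\tfrac12P\{\chi^2_1>2k(k+2)|m_1|\}. \tag{7}$$

## 5 Some Related Work

The iteration in Section 2 is the missing-value algorithm of Healy and Westmacott (1956). Iterated imputation is also used to compute CV for low-rank matrices, see Perry (2009). There it is run to convergence, while our results concern stopping it early.

The closest predecessor of Theorem 1 is Droge (1996), whose results we quote from the account in Droge (1999). Part (i) for singletons and $k=1$ is his. Part (ii) strengthens his minimax comparison to one that holds at every $\mu$, and extends it to all balanced schemes. Bunke and Droge (1984) compared ordinary and grouped CV with bootstrap estimates under normality, and identified a best unbiased estimate. We make no claim that FCV is itself admissible.

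For singletons and $k=1$, Theorem 3(i) is the theorem of Droge (1999). Our treatment of the errors follows his proof and that of Li (1987). The additional difficulty with groups is that (C3) does not control the extreme eigenvalues of $H_S$.

The quantity $1+\beta$ plays the part of the penalty factor in a criterion of $C_p$ type. For leave-$d$-out CV with $d/n\to\delta$, Zhang (1993) obtained the factor $(2-\delta)/(1-\delta)$; see also Shao (1997). Theorem 3(iii) agrees with these results and is included for comparison. The factor for $FCV_1$ is $(1-\delta)(2+\delta)$, which decreases in $\delta$. At $\delta=(\sqrt5-1)/2$ it reaches one, the minimal penalty of Birgé and Massart (2007). Shao (1993) obtained consistency of CV by letting $d/n\to1$, and (7) shows that this remedy is not available for $FCV_k$.

Asymptotic optimality with a fixed number of folds has previously been obtained by correcting CV. Burman (1989) proposed a bias correction, which Arlot (2008) developed into $V$-fold penalization and proved optimal for histogram models. Navarro and Saumard (2017) extended this to strongly localized bases, for bounded data and dimensions of order at most $n/(\log n)^2$. The last two papers give nonasymptotic bounds and cover random designs and heteroscedasticity, which we do not. Their criteria, however, are built from fits to reduced samples. Part (c) of the Corollary needs neither such fits nor a correction term, and applies to arbitrary linear models satisfying (C1)–(C3).

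## Appendix: Proofs

Fix a model and write $p=|m|$. For symmetric matrices, $A\preceq B$ means that $B-A$ is nonnegative definite. If $g$ is defined on the eigenvalues of all $H_S$, let $\Lambda(g)$ be the symmetric matrix given by

$$u^T\Lambda(g)z=\sum_S\omega_S(Qu)_S^T\,g(H_S)\,(Qz)_S,\qquad u,z\in\mathbb R^n.$$

The map $\Lambda$ is linear, $\Lambda(g)=Q\Lambda(g)Q$, and $g\ge0$ implies $\Lambda(g)\succeq0$. From the definition and (2),

$$\Lambda(1)=Q,\qquad \operatorname{tr}\Lambda(g)=\sum_S\omega_S\operatorname{tr}[g(H_S)(I-H_S)],\qquad \sum_S\omega_S\operatorname{tr}H_S=p. \tag{A1}$$

We also need the following instance of the inequality of Kadison (1952):

$$\Lambda(g)^2\preceq\Lambda(g^2). \tag{A2}$$

To verify it, put $u=\Lambda(g)z$. Then $Qu=u$, and the Cauchy–Schwarz inequality and (2) give

$$\|u\|^2=\sum_S\omega_Su_S^Tg(H_S)(Qz)_S\le\|u\|\,[z^T\Lambda(g^2)z]^{1/2}.$$

### Proof of Theorem 1

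We may assume $\sigma=1$. For $1\le k\le\infty$ put $\psi_k=\varphi_k^2-1$ and $N_k=\Lambda(\psi_k)$. Then $nFCV_k=y^T(Q+N_k)y$ and $nCV=y^T(Q+N_\infty)y$. Fix a finite $k$ and let

$$\Delta=N_\infty-N_k\succeq0,\qquad T=N_\infty+N_k\succeq0.$$

Since $p\ge1$ and CV is defined, some $H_S$ has an eigenvalue in $(0,1)$. Hence $\operatorname{tr}\Delta>0$ by (A1).

Under (E), with $\kappa_i=E\varepsilon_i^4-3\ge0$, symmetric matrices $A$ and $B$ satisfy

$$\operatorname{Cov}(y^TAy,y^TBy)=2\operatorname{tr}(AB)+4\mu^TAB\mu+\sum_i\kappa_iA_{ii}B_{ii}. \tag{A3}$$

(i) The bias of $nFCV_k$ is $b^TN_kb+\operatorname{tr}N_k-2p$, and likewise for $nCV$. The second bias minus the first is $b^T\Delta b+\operatorname{tr}\Delta>0$. Their sum is $b^TTb+\nu$, where

$$\nu=\operatorname{tr}T-4p=\sum_S\omega_S\operatorname{tr}v(H_S),\qquad v(x)=(1-x)[\psi_\infty(x)+\psi_k(x)]-4x.$$

Now $(1-x)\psi_\infty(x)=2x+x^2+x^3+x^4/(1-x)$ and $(1-x)\psi_k(x)\ge(1-x)\psi_1(x)=2x-x^2-x^3$. Thus

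$$v(x)\ge\frac{x^4}{1-x}, \tag{A4}$$

and $\nu>0$. Both the sum and the difference of the biases are positive, which proves (i).

(ii) Let $k=1$, $A=Q+N_\infty$ and $B=Q+N_1$. By (A2),

$$A^2-B^2=2\Delta+N_\infty^2-N_1^2\succeq\Lambda(2\psi_\infty-2\psi_1-\psi_1^2).$$

On $[0,1)$ we have

$$2\psi_\infty(x)-2\psi_1(x)-\psi_1(x)^2=4x^3+9x^4+2\sum_{j\ge5}(j+1)x^j\ge0,$$

so that $A^2\succeq B^2$. Furthermore, $A_{ii}\ge B_{ii}\ge0$ and

$$\operatorname{tr}(A^2-B^2)=\operatorname{tr}[\Delta(2Q+T)]\ge2\operatorname{tr}\Delta>0.$$

The assertion follows by comparing the two variances term by term in (A3).

(iii) We first show that

$$T\preceq2(8+\nu)I. \tag{A5}$$

With $r=x/(1-x)$, (A4) gives $[4x-v(x)]/(1-x)\le4r-x^2r^2$. This is at most $4$ for $x\le1/2$, and at most $4r-r^2/4\le16$ for $x\ge1/2$. Therefore

$$\psi_\infty(x)+\psi_k(x)=\frac{4x+v(x)}{1-x}\le16+\frac{2v(x)}{1-x}.$$

By (A1), the image under $\Lambda$ of $v(x)/(1-x)$ is nonnegative definite with trace $\nu$. This proves (A5).

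Put $U=y^T(2Q+T)y-2n\,MSEP$. Then

$$n^2\left[E(CV-MSEP)^2-E(FCV_k-MSEP)^2\right]=E[(y^T\Delta y)\,U].$$

By the spectral decomposition of $\Delta\ne0$, it suffices to show that $E[(u^Ty)^2U]>0$ for each unit vector $u$ with $Qu=u$.

Let $t=|u^Tb|$, $a=u^TTu$ and $z=b^TTb$. Then $E(u^Ty)^2=1+t^2$, $EU=z+\nu$ and $|u^TTb|\le\sqrt{az}$. From (A3), and since $8+\nu\ge a/2$ by (A5),

$$
\begin{aligned}
E[(u^Ty)^2U]&\ge4+2a+8t^2-4t\sqrt{az}+(1+t^2)(z+\nu)\\
&=4+\nu+[2a+t^2z]+[(8+\nu)t^2+z]-4t\sqrt{az}\\
&\ge4+\nu+(2\sqrt2+\sqrt2-4)\,t\sqrt{az}>0. \qquad\square
\end{aligned}
$$

### An example with skewed errors

Let the errors have a fixed distribution with $\sigma=1$, finite fourth moment and $\tau=E\varepsilon_i^3>0$. Then $\operatorname{Var}(y^TAy)$ contains, besides the terms in (A3), the term $4\tau\sum_iA_{ii}(A\mu)_i$.

Take the leave-one-out scheme with $n=l+1$, the single regressor $(1,l^{-1/2},\dots,l^{-1/2})^T$, and $\mu=2^{-1/2}(1,-l^{-1/2},\dots,-l^{-1/2})^T$. The matrix of $nC_w$ is $\lambda\mu\mu^T+w(1/(2l))Z$, where $Z$ is the centring projection on the last $l$ coordinates and $\lambda=[w(1/2)+w(1/(2l))]/2$.

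We have $\lambda=5/2+O(l^{-1})$ for CV and $\lambda=13/8+O(l^{-1})$ for $FCV_1$. For both criteria, $w(1/(2l))=1+l^{-1}+O(l^{-2})$. Consequently

$$n^2(\operatorname{Var}CV-\operatorname{Var}FCV_1)=-\tfrac72\,\tau\sqrt{l/2}+O(1).$$

Both biases are $O(n^{-1})$, so (ii) and (iii) of Theorem 1 fail for large $n$.

### Proof of Theorem 2

Again let $\sigma=1$. For rational $h=p/n\in(0,1)$ there is, by the Schur–Horn theorem, a projection whose diagonal elements all equal $h$. For $\mu=0$ the assumption on the bias reads $|w(h)(1-h)-(1+h)|\le h^2/(1-h)$. By continuity,

$$(1+h)^2-\frac{h^4}{(1-h)^2}\le w(h)\le\frac1{(1-h)^2},\qquad 0\le h<1. \tag{A6}$$

This gives the required lower bound, and also $w(h)=1+2h+O(h^2)$.

Write $nCV=y^TAy$ and $nC_w=y^TBy$. Applying the assumption on the variance to large multiples of $\mu$, we obtain from (A3) that $\|B\mu\|\le\|A\mu\|$ for all $\mu$.

Fix $h\in(0,1)$, and let $s\in(0,1)$ and $c=\sqrt{1-s^2}$. Take $n=3$ and the single regressor $(\sqrt{1-h},\,c\sqrt h,\,s\sqrt h)^T$. The range of $Q$ has the orthonormal basis

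$$u_1=(-\sqrt h,\ c\sqrt{1-h},\ s\sqrt{1-h})^T,\qquad u_2=(0,-s,c)^T.$$

In this basis the entries of $B$ are, as $s\to0$,

$$
\begin{aligned}
B_{11}&=h\,w(1-h)+(1-h)w(h)+o(1)=:B_0+o(1),\\
B_{12}&=sc\sqrt{1-h}\,[w(hs^2)-w(hc^2)]=-s\sqrt{1-h}\,g+o(s),\\
B_{22}&=s^2w(hc^2)+c^2w(hs^2)=1+s^2(g+2h)+o(s^2),
\end{aligned}
$$

where $g=w(h)-1$. The same expansions hold for $A_{12}$ and $A_{22}$ with $a=(1-h)^{-2}-1$ in place of $g$, and $A_{11}\to1/[h(1-h)]$.

Choose $\mu=u_2-(A_{12}/A_{11})u_1$. Then $A\mu=(A_{22}-A_{12}^2/A_{11})u_2$. Since $A\succeq0$,

$$\|A\mu\|^2\le A_{22}^2=1+2s^2(a+2h)+o(s^2).$$

On the other hand, with $\theta=ah(1-h)$,

$$\|B\mu\|^2=1+s^2\left\{2(g+2h)+(1-h)(g-\theta B_0)^2-2(1-h)\theta g\right\}+o(s^2).$$

Letting $s\to0$ yields

$$2g+(1-h)(g-\theta B_0)^2-2(1-h)\theta g\le2a.$$

Finally let $h\to0$. We have $g=2h+O(h^2)$, $\theta=O(h^2)$ and $|B_0|\le\max|w|$. Hence

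$$g\le a-2h^2+O(h^3)=2h+h^2+O(h^3). \qquad\square$$

### Proof of Theorem 3

We treat the criterion $C(m)$ obtained from (3) with any function $\varphi\in C^2[0,1]$ such that $\varphi\ge1$ and $\varphi(0)=1$. Put $\psi=\varphi^2-1$ and $\gamma(x)=(1-x)\psi(x)-x$, and define $\beta_n$ by (5) with this $\gamma$. Choose $K>0$ such that

$$\psi(x)\le Kx,\qquad |\gamma'(x)|\le K,\qquad |\gamma''(x)|\le K\qquad\text{on }[0,1].$$

Let $N=N(m)=\Lambda(\psi)$ be formed with the randomly allocated test sets. By (A1), for every $\pi$,

$$0\preceq N\preceq KI,\qquad \operatorname{tr}N\le Kp,\qquad \operatorname{tr}N^2\le K^2p. \tag{A7}$$

With $\Theta=\operatorname{tr}(N-P)$, expansion of $y^T(Q+N)y$ gives

$$nC(m)=\|\varepsilon\|^2+\|b\|^2+\beta_n\sigma^2p+Z_1(m)+Z_2(m)+Z_3(m), \tag{A8}$$

where

$$Z_1=2b^T(I+N)\varepsilon+\varepsilon^T(N-P)\varepsilon-\sigma^2\Theta,\qquad Z_2=\sigma^2(\Theta-\beta_np),\qquad Z_3=b^TNb.$$

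We show that $Z_1$ and $Z_2$ are negligible uniformly in $m$. As $Z_3\ge0$, it will be enough to control $Z_3$ at single models.

*Step 1.* Under (C1), Theorem 2 of Whittle (1960) provides a constant $C$ such that, for nonrandom $a$ and $A$,

$$E(a^T\varepsilon)^{2q}\le C\|a\|^{2q},\qquad E(\varepsilon^TA\varepsilon-\sigma^2\operatorname{tr}A)^{2q}\le C[\operatorname{tr}(A^TA)]^q.$$

Conditioning on $\pi$ and using (A7), we get $EZ_1(m)^{2q}\le C'[nR_n(m)]^q$. The same bound holds for $nL_n(m)-nR_n(m)=\varepsilon^TP\varepsilon-\sigma^2p$. Markov's inequality, summation over $M_n$ and (C2) give

$$\max_{m\in M_n}\frac{|Z_1(m)|}{nR_n(m)}\xrightarrow{P}0,\qquad \max_{m\in M_n}\left|\frac{L_n(m)}{R_n(m)}-1\right|\xrightarrow{P}0. \tag{A9}$$

*Step 2.* Write $P=XX^T$, where $X$ has $p$ orthonormal columns and rows $\xi_i^T$. Let $G_S=\sum_{i\in S}\xi_i\xi_i^T$. Then $0\preceq G_S\preceq I$, and $G_S$ has the same nonzero eigenvalues as $H_S$. Since $\gamma(0)=0$, (A1) shows that

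$$\Theta=\sum_S\omega_S\operatorname{tr}\gamma(G_S).$$

Each allocated test set is uniformly distributed among the sets of its size. Thus $EG_S=\delta_SI$. The indicators of $i\in S$ and $j\in S$ have nonpositive covariance for $i\ne j$, and so

$$E\operatorname{tr}(G_S-\delta_SI)^2=\sum_{i,j}\operatorname{Cov}(1_{i\in S},1_{j\in S})\,p_{ij}^2\le\delta_S\sum_ip_{ii}^2\le\delta_Sc_np.$$

Expand $\gamma$ around $\delta_S$ at each eigenvalue of $G_S$. The sum of the linear terms has mean zero. As $\sum_S\omega_S\delta_S=1$, it follows that

$$|E\Theta-\beta_np|\le Kc_np/2. \tag{A10}$$

For the fluctuations of $\Theta$ we use the martingale method for permutations of Maurey (1979), taking the observations in order of decreasing leverage.

Exchanging $\pi(i)$ and $\pi(j)$ affects only the test sets that contain exactly one of $i$ and $j$. By (2), their total weight is at most two. For each of them, $G_S$ changes by $D=\pm(\xi_i\xi_i^T-\xi_j\xi_j^T)$. For $0\le t\le1$ the eigenvalues of $G_S+tD$ lie in $[0,1]$, and

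$$\left|\frac{d}{dt}\operatorname{tr}\gamma(G_S+tD)\right|=\left|\operatorname{tr}[\gamma'(G_S+tD)D]\right|\le K(p_{ii}+p_{jj}).$$

Hence the exchange alters $\Theta$ by at most $2K(p_{ii}+p_{jj})$.

For the model under consideration, number the observations so that $p_{11}\ge\dots\ge p_{nn}$. Given $\pi(1),\dots,\pi(i-1)$, the permutations belonging to two possible values of $\pi(i)$ are matched one-to-one by exchanging $\pi(i)$ with some $\pi(j)$, $j>i$. The $i$-th increment of the martingale $E[\Theta\mid\pi(1),\dots,\pi(i)]$ is therefore bounded by $4Kp_{ii}$.

By the inequality of Azuma (1967), a martingale with increments bounded by $d_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\sum_i d_i^2))$. Since $\sum_ip_{ii}^2\le p\le nR_n(m)/\sigma^2$, we obtain for each $\eta>0$

$$P\{|\Theta-E\Theta|>\eta\,nR_n(m)\}\le2\exp\left\{-\frac{\eta^2\sigma^2nR_n(m)}{32K^2}\right\}\le C_\eta[nR_n(m)]^{-q}.$$

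Together with (A10), (C2) and (C3), this gives

$$\max_{m\in M_n}\frac{|Z_2(m)|}{nR_n(m)}\xrightarrow{P}0. \tag{A11}$$

*Step 3.* Since $Pb=0$, we have $\sum_{i\ne j}p_{ij}b_ib_j=-\sum_ip_{ii}b_i^2\le0$. All pairs $i\ne j$ have the same probability of lying in an allocated test set. Hence

$$E\,b_S^TH_Sb_S\le\delta_S\sum_ip_{ii}b_i^2\le\delta_Sc_n\|b\|^2.$$

From $\psi(x)\le Kx$ we conclude that $EZ_3(m)\le Kc_n\|b\|^2$. Thus, for every nonrandom sequence $m_n\in M_n$,

$$Z_3(m_n)/[nR_n(m_n)]\xrightarrow{P}0. \tag{A12}$$

*Proof of (i).* Let $m^*$ minimize $R_n$ over $M_n$. The quantity $\|b\|^2+\beta_n\sigma^2p$ lies between $\min(1,\beta_n)\,nR_n(m)$ and $\max(1,\beta_n)\,nR_n(m)$. Insert (A8) into $C(\tilde m)\le C(m^*)$ and drop $Z_3(\tilde m)\ge0$. By (A9), (A11) and (A12),

$$[\min(1,\beta)-o_P(1)]\,R_n(\tilde m)\le[\max(1,\beta)+o_P(1)]\,R_n(m^*).$$

The second part of (A9) turns this into $W_n\le\rho(\beta)+o_P(1)$.

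*Proof of (ii).* Let $m_1$ consist of the constant vectors. Let $m_2$ consist of the step functions on $J=\lfloor\sqrt n\rfloor$ cells, each with at least $\lfloor n/J\rfloor$ observations. For a constant $\lambda>0$, choose $\mu\in m_2$ orthogonal to $m_1$ with $\|\mu\|^2=\lambda\sigma^2J$. Then

$$nR_n(m_1)=\sigma^2(\lambda J+1),\qquad nR_n(m_2)=\sigma^2J,\qquad c_n=O(n^{-1/2}).$$

With normal errors, (C1)–(C3) hold, and so does the additional condition in (iii). By (A8), (A9), (A11) and (A12),

$$\frac{n[C(m_1)-C(m_2)]}{\sigma^2J}\xrightarrow{P}\lambda-\beta,\qquad \frac{L_n(m_1)}{L_n(m_2)}\xrightarrow{P}\lambda.$$

If $\beta>1$, take $\rho'<\lambda<\beta$. Then $m_1$ is selected with probability tending to one, and $W_n\xrightarrow{P}\lambda>\rho'$. If $\beta<1$, take $\max(\beta,0)<\lambda<1/\rho'$. Then $m_2$ is selected with probability tending to one, and $W_n\xrightarrow{P}1/\lambda>\rho'$. For $\beta=1$ there is nothing to prove.

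*Proof of (iii).* Theorem 2.2 of Tropp (2011) concerns a sum $G$ of nonnegative definite $p\times p$ matrices of norm at most $c$, sampled uniformly without replacement from a finite collection. If $EG=\delta I$, it states that, for $t>0$,

$$P\{\lambda_{\max}(G)\ge(1+t)\delta\}\le p\exp(-a_t\delta/c),\qquad a_t=(1+t)\log(1+t)-t>0.$$

Choose $t>0$ and $x_0<1$ such that $(1+t)\delta_S\le x_0$ for all folds and all large $n$. Apply the bound to $G_S$ with $c=c_n$, and sum over the folds and the models. The sum tends to zero because $c_n\to0$ and $c_n\log\sum_m|m|\to0$.

Hence, with probability tending to one, the eigenvalues of all $H_S(m)$ are below $x_0$. On this event CV is defined and coincides on $M_n$ with the criterion $C$ for which $\varphi=\varphi_\infty$ on $[0,x_0]$, continued to $[x_0,1]$ by its Taylor polynomial of degree two at $x_0$. This $\varphi$ meets our requirements, and $\gamma(\delta_S)=\gamma_\infty(\delta_S)$. The proofs of (i) and (ii) therefore apply. $\square$

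### Proof of (7)

We may condition on $\pi$. As $\psi_k(x)/x$ is a polynomial with nonnegative coefficients, $\psi_k(x)\le k(k+2)x$ on $[0,1]$. Put

$$Y_1=\|(P(m_1)-P(m_0))\varepsilon\|^2,\qquad Y_2=\varepsilon^TN_k(m_1)\varepsilon.$$

Since $\mu\in m_0$ and $N_k(m_0)\succeq0$,

$$n[FCV_k(m_0)-FCV_k(m_1)]\ge Y_1-Y_2.$$

The variable $Y_1/\sigma^2$ is chi-squared with at least one degree of freedom. It is independent of $Y_2$, which is a function of $(I-P(m_1))\varepsilon$. By (A1), $EY_2\le k(k+2)\sigma^2|m_1|$. Markov's inequality shows that $Y_2\le2k(k+2)\sigma^2|m_1|$ with probability at least $1/2$, and (7) follows. $\square$
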